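\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}{Condition}

\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbI}{\mathbb{I}}
\newcommand{\Qps}{\mathbb{Q}_{p,s}}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\bfS}{\mathbf{S}}
\newcommand{\bfU}{\mathbf{U}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\mcG}{\mathcal{G}}
\newcommand{\mcX}{\mathcal{X}}
\newcommand{\round}[1]{\left\lceil #1\right\rfloor}
\newcommand{\defeq}{\triangleq}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\rd}{\operatorname{rd}}
\newcommand{\Var}{\operatorname{Var}}

\title{On Minimum Width of Quantized Neural Networks\\ under Fixed-Point Arithmetic}
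\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantized networks under fixed-point arithmetic can represent every fixed-point function of $d$ inputs, even when all weights lie in $\{-1,0,1\}$, but the known construction has width exponential in $d$. We determine how narrow these networks can be. For ReLU, weights in $\{-1,0,1\}$, and formats of eight or more bits, the minimum width is exactly $2d$ for every $d\ge2$. With one neuron fewer, some $1$-Lipschitz function is missed by a fixed fraction of the numerical range, whatever the depth and the precision. The minimum width is also $2d$ for ELU, SoftPlus, and SiLU in formats with enough integer bits, and for ReLU with arbitrary integer weights in formats of at least $21$ bits. Above this threshold and in high dimension, we determine the minimum depth up to an absolute constant. For fractional weights, we place the minimum width between $1.28d-1/2$ and $2d$ on the full domain. On the unit cube we determine it to leading order: it is $d$ times the proportion of fractional bits.
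\end{abstract}

\section{Introduction}\label{sec:intro}
Universal approximation does not require wide layers. If the depth is unrestricted, a width slightly above the input dimension $d$ is enough \cite{lu,kidger}, and much work has gone into locating the threshold exactly \cite{hanin,park21,cai,kim}. For instance, ReLU networks uniformly approximate all continuous functions on a $d$-dimensional cube if and only if their width is at least $d+1$ \cite{hanin}. These theorems let each neuron carry an arbitrary real number. A neuron of a quantized network carries only a few bits: its value is rounded, and it saturates at the ends of a fixed range \cite{jacob}. The weights may be more restricted still. BitNet b1.58, for example, combines eight-bit activations with weights in $\{-1,0,1\}$ \cite{ma}.

Approximation with quantized weights and exact operations is studied in \cite{ding,ou}, and the exchange of precision for depth in quantized residual systems is studied in \cite{soltanalian}. Our starting point is the work of Park, Park, and Hwang \cite{source}, who round the output of every affine map and every activation function to a set $\Qps$ of $(p+1)$-bit fixed-point numbers. They prove that, for the usual activation functions, such networks represent all functions from $\Qps^d$ to $\Qps$. This remains true for \emph{binary weights}, where each connection is either absent or has weight $\pm1$. Their network devotes a subnetwork to each possible input, so its width is exponential in $d$. For floating-point arithmetic, universal representation is established in \cite{hwang25,park26b}, and the minimum width of ReLU networks was recently shown to lie between $2d$ and $2d+4$ \cite{park26}. To our knowledge, the corresponding question for fixed-point arithmetic has been open:
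\[
\textit{How wide must a quantized network be to represent all functions from $\Qps^d$ to $\Qps$?}
\]
We obtain the following answers, all for $p\ge7$ and $d\ge2$.
\begin{itemize}
\item For ReLU networks with binary weights, the minimum width is exactly $2d$ (Corollary~\ref{cor:main}). No relation between the dimension and the precision is assumed, so the result covers eight-bit activations in every dimension. The same value holds for ELU, SoftPlus, and SiLU if the format has enough integer bits, and for GELU if, in addition, no rounding tie occurs.
\item The threshold is abrupt. Width $2d$ represents every function without error (Theorem~\ref{thm:suff}). At width $2d-1$, there is a $1$-Lipschitz function on which every network errs by more than $1/256$ of the largest fixed-point number (Theorem~\ref{thm:nec}). Additional layers or bits do not reduce this fraction.
\item Above the threshold, only the total number of weights matters. If $d\ge100p$ and $2d\le W\le|\Qps|^{d/2}$, the minimum depth at width $W$ is $\Theta(p|\Qps|^d/W^2)$, with absolute constants (Theorem~\ref{thm:depth}). In particular, networks of minimum width already attain the counting bound on memory up to a constant factor.
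\item For ReLU and $p\ge20$, the minimum width is still $2d$ when all integer weights are allowed (Theorem~\ref{thm:int}). For arbitrary weights in $\Qps$ we do not obtain the exact value: we show that it lies between $1.28d-1/2$ and $2d$. For Sigmoid, it grows at least linearly in both $d$ and the numerical range (Theorem~\ref{thm:gen}).
\item On the unit cube, with $r$ fractional bits and arbitrary weights in $\Qps$, the minimum width is $(1+O(1/p))\,rd/p+O(1)$ (Theorem~\ref{thm:cube}).
\end{itemize}
The main step is an entropy inequality (Lemma~\ref{lem:entropy}). For a suitable distribution of inputs, a neuron with binary weights conveys at most half as much information as one input coordinate, however many coordinates it reads.

\subsection{Organization}
Section~\ref{sec:setup} fixes the model. Section~\ref{sec:main} states the necessary width and the sufficient width, and then treats non-binary weights. Section~\ref{sec:disc} considers depth, approximation, and the unit cube, and compares fixed-point arithmetic with exact and floating-point arithmetic. The proofs are collected in Section~\ref{sec:proofs}, and Section~\ref{sec:concl} concludes.

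\section{Problem setup and notations}\label{sec:setup}
\subsection{Notations}
Bold letters denote vectors, and $\log$ is the logarithm to base two. For a closed interval $I$, $\clip_I(t)$ is the point of $I$ nearest to $t$. We write $H(\cdot)$ for Shannon entropy, $I(\cdot\,;\cdot)$ for mutual information, and $h(t)\defeq-t\log t-(1-t)\log(1-t)$. Lipschitz constants refer to the norm $\|\cdot\|_\infty$. The constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

The activation functions we name are $\mathrm{ReLU}(x)=\max\{x,0\}$, $\mathrm{Sigmoid}(x)=1/(1+e^{-x})$, $\mathrm{SoftPlus}(x)=\ln(1+e^x)$, $\mathrm{SiLU}(x)=x\,\mathrm{Sigmoid}(x)$, $\mathrm{Mish}(x)=x\tanh(\mathrm{SoftPlus}(x))$, and $\mathrm{GELU}(x)=x\Phi(x)$, where $\Phi$ is the standard normal distribution function. Finally, $\mathrm{ELU}(x)$ equals $x$ for $x\ge0$ and $e^x-1$ for $x<0$.

\subsection{Fixed-point arithmetic}
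We use the arithmetic of \cite{source}. For positive integers $p$ and $s\le2^p-1$, put
\[
M\defeq2^p-1,\qquad \bbI\defeq\{-M,\dots,M\},\qquad \Qps\defeq\{z/s:z\in\bbI\}.
\]
The format has $q\defeq2M+1$ elements, the largest of which is $q_{\max}\defeq M/s$. For $x\in\bbR$, let $\round{x}$ be the nearest element of $\Qps$ and let $\rd(x)$ be the nearest integer. In both cases ties go away from zero. Note that $\round{\cdot}$ saturates at $\pm q_{\max}$. \emph{Throughout the paper, $p\ge7$ and $d\ge2$.}

\subsection{Neural networks}
For $\sigma:\bbR\to\bbR$, a $\sigma$ quantized network with $L\ge2$ layers is a map
\[
f=\round{\rho_L}\circ\round{\sigma}\circ\round{\rho_{L-1}}\circ\cdots\circ\round{\sigma}\circ\round{\rho_1}:\Qps^d\to\Qps .
\]
Here each $\rho_l$ is affine, with weights in $\Qps$ and biases in $\frac1s\bbZ$, the function $\sigma$ acts coordinatewise, and $\round{g}$ is $g$ followed by coordinatewise rounding. The network has \emph{width $W$} if no hidden layer has more than $W$ neurons. It has \emph{integer weights} if all its weight matrices are integral. Following \cite{source}, it has \emph{binary weights} if all nonzero weights are $\pm1$. A class of networks \emph{universally represents on} $\mcX\subset\Qps^d$ if it realizes every function from $\mcX$ to $\Qps$. The \emph{minimum width} is the least $W$ for which the networks of width $W$ in the class do so. Unless stated otherwise, $\mcX=\Qps^d$.

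It is convenient to multiply all inputs, outputs, and biases by $s$. In these \emph{integer units}, a network maps $\bbI^d$ to $\bbI$, and a hidden neuron computes
\[
\bfx\mapsto\tau\big(\rd(\bfw\cdot\bfx+b)\big)\quad\text{with } b\in\bbZ,\qquad\text{where}\quad \tau(z)\defeq s\round{\sigma\big(\round{z/s}\big)}\quad(z\in\bbZ).
\]
The function $\tau$ is constant for $z\ge M$ and for $z\le-M$. For integer weights, $\rd$ has no effect. All lemmas and proofs use integer units.

\section{Minimum width for universal representation}\label{sec:main}
\subsection{Activation functions of interest}
We consider activation functions that, after rounding, have the shape of ReLU outside a short interval.

\begin{condition}\label{cond}
There is an integer $c\ge0$ with $128c^2<2^p$ such that
\begin{itemize}
\item[(C1)] $\tau(z)=z$ for $c\le z\le M$, and $\tau(z)=\tau(-c)$ for $z\le-c$;
\item[(C2)] $|\tau(z)|\le c$ for $|z|\le c$;
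\item[(C3)] $\tau(z)-\tau(-z)$ is strictly increasing on $\bbI$.
\end{itemize}
\end{condition}

\begin{lemma}\label{lem:act}
ReLU satisfies Condition~\ref{cond} with $c=0$ for all $p$ and $s$. If $c=\lfloor2s\ln(2s)\rfloor+1$ satisfies $128c^2<2^p$, then ELU, SoftPlus, and SiLU satisfy Condition~\ref{cond}, while GELU and Mish satisfy (C1) and (C2). GELU also satisfies (C3) if $s\,\mathrm{GELU}(z/s)\notin\frac12+\bbZ$ for all integers $0<z<c$.
\end{lemma}
The proof is in Section~\ref{pf:act}.

\subsection{Necessary width for universal representation}
\begin{theorem}\label{thm:nec}
Suppose that Condition~\ref{cond} holds, except possibly for (C3). There is a $1$-Lipschitz function $f^*:[-q_{\max},q_{\max}]^d\to\bbR$ with $f^*(\Qps^d)\subset\Qps$ such that
\[
\max_{\bfx\in\Qps^d}|f(\bfx)-f^*(\bfx)|>\frac{q_{\max}}{256}
\]
for every $\sigma$ quantized network $f$ with binary weights and fewer than $2d$ neurons in its first layer.
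\end{theorem}

Inputs that the first layer merges can never be separated again, an observation that underlies the distinguishability condition of \cite{hwang25}. The difficulty is to show that $2d-1$ neurons must merge inputs. Counting states is too weak: a ReLU neuron takes $2^p$ values and an input takes fewer than $2^{p+1}$, which gives only about $(1+1/p)d$. Nor is it enough to find a region where fewer than $d$ neurons are unsaturated, because the integer vectors in the kernel may be longer than the domain. Indeed, the solution of the coin-weighing problem provides $0/1$ matrices with $o(d)$ rows that are injective on a grid of fixed side length \cite{erdosrenyi,lindstrom}.

We instead measure the information that a neuron conveys inside a randomly placed cube. Entropy is a classical tool for coin weighing \cite{pippenger}. Here we need a bound with no loss at all, because neurons that read a single coordinate can attain it. Let
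\begin{equation}\label{eq:par}
\ell\ge16,\qquad T\in\{5\ell-1,5\ell\},\qquad A\defeq2T-2(\ell-1)
\end{equation}
be integers. Let $S_1,\dots,S_d,U_1,\dots,U_d$ be independent, where $S_i$ takes the values $0,1,2,3$ with probabilities $\frac13,\frac16,\frac16,\frac13$ and $U_i$ is uniform on $\{0,\dots,\ell-1\}$. Put $\bfX\defeq T\bfS+\bfU$. Thus $\bfS$ selects one of $4^d$ cubes, $\bfX$ is uniform in that cube, and $H(\bfX\mid\bfS)=d\log\ell$.

\begin{lemma}\label{lem:entropy}
For all $\bfw\in\{-1,0,1\}^d$ and $a\in\bbZ$,
\[
H\big(\clip_{[a,a+A]}(\bfw\cdot\bfX)\,\big|\,\bfS\big)\le\tfrac12\log\ell .
\]
If $\ell\ge2^{16}$, the same holds for all $\bfw\in\bbZ^d$.
\end{lemma}
We prove Lemma~\ref{lem:entropy} in Section~\ref{pf:entropy} and deduce Theorem~\ref{thm:nec} in Section~\ref{pf:nec}.

\subsection{Sufficient width for universal representation}\label{sec:suff}
The neurons $\tau(x_i)$ and $\tau(-x_i)$ determine the input, but they fill a layer of width $2d$. We first compress their contents to free one neuron, and then evaluate the target with that neuron alone.

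Assume Condition~\ref{cond}, and put $m\defeq M-c$ and $R(z)\defeq M-\tau(M-z)$. By (C1) and (C2),
\begin{equation}\label{eq:R}
R(z)=\max\{z,0\}\quad\text{for }z\le m,\qquad R(z)\ge m\quad\text{for }z>m .
\end{equation}
So saturation supplies an exact rectifier even when $\sigma$ is smooth. We call $M$ minus the output of a neuron a \emph{register}. If a layer holds registers $\bfy$, a neuron of the next layer can hold $R(\bfw\cdot\bfy+b)$ for any $\bfw$ with entries in $\{-1,0,1\}$ and any $b\in\bbZ$, using binary weights. In particular, a register with values in $\{0,\dots,m\}$ can be copied from layer to layer.

\begin{lemma}\label{lem:encode}
Divide the input coordinates into pairs and at most one singleton. With $O(p)$ hidden layers of width $2d$ and binary weights, one can compute $\lceil3d/2\rceil$ registers with values in $\{0,\dots,m\}$, three for each pair and two for the singleton. The registers of each group are an injective function of the coordinates of that group, and one register of each pair always exceeds $2c$.
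\end{lemma}

\begin{lemma}\label{lem:inplace}
Let $n\ge3$, and suppose that a layer holds registers $\bfy\in\{0,\dots,m\}^n$ with $y_1>2c$ for every input. Every $\bbI$-valued function of $\bfy$ can be computed by appending layers of width $n+1$ with binary weights.
\end{lemma}

These lemmas are proved in Sections~\ref{pf:encode} and~\ref{pf:inplace}. Since $\lceil3d/2\rceil+1\le2d$ for $d\ge2$, they give the following theorem.

\begin{theorem}\label{thm:suff}
Under Condition~\ref{cond}, $\sigma$ quantized networks of width $2d$ with binary weights universally represent.
\end{theorem}

Theorems~\ref{thm:nec} and~\ref{thm:suff} together give our main result.

\begin{corollary}\label{cor:main}
Under Condition~\ref{cond}, $\sigma$ quantized networks of width $W$ with binary weights universally represent if and only if $W\ge2d$. For ReLU, this holds for all $p\ge7$, $1\le s\le2^p-1$, and $d\ge2$.
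\end{corollary}

\subsection{Minimum width with non-binary weights}
Larger integer weights do not move the threshold.

\begin{theorem}\label{thm:int}
For $p\ge20$, the minimum width of ReLU quantized networks with integer weights is $2d$. In particular, for $s=1$ it is $2d$ without any restriction on the weights.
\end{theorem}

For arbitrary weights in $\Qps$ we have a weaker bound, which applies to every activation function.

\begin{theorem}\label{thm:gen}
Let $J$ be the number of $z\in\bbZ$ with $\tau(z)\ne\tau(z+1)$. If $\sigma$ quantized networks of width $W$ universally represent, then $W\ge(d-1)q/(eJ)$. Under Condition~\ref{cond}, moreover, $W\ge1.28d-1/2$.
\end{theorem}

For Sigmoid, $\tau$ is monotone with values in $\{0,\dots,s\}$, so $J\le s$ and $W\ge2(d-1)q_{\max}/e$. The necessary width is therefore exponential in the number of integer bits. Both theorems are proved in Section~\ref{pf:nonbinary}.

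\section{Discussions}\label{sec:disc}
\subsection{Number of layers in narrow networks}
The network of Theorem~\ref{thm:suff} treats the inputs one at a time and uses its weights inefficiently. In high dimension, Lemma~\ref{lem:encode} frees a constant fraction of each layer, which is enough to reach the optimal depth.

\begin{theorem}\label{thm:depth}
Suppose that Condition~\ref{cond} holds, $d\ge100p$, and $2d\le W\le q^{d/2}$. Let $L$ be the least number such that $\sigma$ quantized networks with binary weights, width $W$, and at most $L$ layers universally represent. Then, for an absolute constant $C$,
\[
\frac{p\,q^d}{4W^2}\le L\le\frac{C\,p\,q^d}{W^2}.
\]
\end{theorem}
The proof is in Section~\ref{pf:depth}. These networks have $O(pq^d)$ weights, zeros included, which is proportional to the number of bits in the table of the target. The construction in \cite{source} uses $O(2^{2p}s^2d)$ parameters for each of the $q^d$ inputs.

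\subsection{Approximating continuous functions}
By Theorem~\ref{thm:nec}, binary weights need width $2d$ even for coarse approximation. One further weight value changes this. Take ReLU and an even $s$, so that $\frac12\in\Qps$. In integer units,
\[
\tau\Big(\rd\Big(\frac{x_i}2+\frac{M-1}2\Big)\Big)=\Big\lfloor\frac{x_i+M}2\Big\rfloor .
\]
Inputs that agree on these $d$ neurons differ by at most one unit in each coordinate. After adding a constant register, Lemma~\ref{lem:inplace} approximates every $1$-Lipschitz function from $\Qps^d$ to $\Qps$ within $1/s$ at width $d+2$. For $p\ge9$, binary weights need width $2d$ for the same task. Thus the restriction to binary weights, which does not affect universality for ReLU \cite{source}, multiplies the width required for approximation by at least $2d/(d+2)$.

\subsection{Minimum width on the unit cube}
If the inputs occupy a small part of the format, one neuron can hold several of them. The number of bits in a layer is then the only obstruction, to leading order.

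\begin{theorem}\label{thm:cube}
Suppose that Condition~\ref{cond} holds and $s=2^r$ for an integer $3\le r\le p-3$. The minimum width $W$ on $([0,1)\cap\Qps)^d$, with arbitrary weights in $\Qps$, satisfies
\[
\frac{rd-1}{p+1}\le W\le\max\Big\{2,\Big\lceil\frac{rd}{p-3}\Big\rceil\Big\}+2 .
\]
\end{theorem}
The proof is in Section~\ref{pf:cube}. Under exact arithmetic, no activation function is universal on a cube at width below $d$ \cite{cai}.

\subsection{Comparison with exact and floating-point results}
Under exact arithmetic, a ReLU layer needs $2d$ neurons to be injective on all of $\bbR^d$, and the pairs $\mathrm{ReLU}(\pm x_i)$ attain this number \cite{puthawala}. Our first layer uses the same pairs. That lower bound disappears on a bounded domain, where $d$ neurons with large biases are injective. Recovery of real vectors from saturated measurements is studied in \cite{alharbi,freeman}, through the rank of the unsaturated measurements. As explained after Theorem~\ref{thm:nec}, rank does not decide injectivity on a finite grid.

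The closest result is the floating-point bound of \cite{park26}, which leaves the minimum width between $2d$ and $2d+4$. That model has unevenly spaced numbers and rounds after each elementary operation, so its bounds do not transfer to fixed-point networks, and ours do not transfer to it. In our model, upper saturation is what prevents a large bias from making ReLU linear on the domain. By \eqref{eq:R}, it is also the nonlinearity that drives the matching construction.

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Lemma~\ref{lem:act}}\label{pf:act}
The claim for ReLU is immediate. Each of the other five functions has a limit $\sigma(-\infty)\in\{0,-1\}$ and satisfies
\[
|\sigma(x)-x|\le e^{-x/2},\qquad|\sigma(-x)-\sigma(-\infty)|\le e^{-x/2}\qquad(x\ge0).
\]
Indeed, both errors are at most $e^{-x}$ for ELU and SoftPlus, $xe^{-x}$ for SiLU, $\max\{xe^{-x},2xe^{-2x}\}$ for Mish, and $x\Phi(-x)\le e^{-x^2/2}/\sqrt{2\pi}$ for GELU. Since $se^{-c/(2s)}<\frac12$, (C1) follows. For SoftPlus, (C2) follows from (C1) and monotonicity. For the others it follows from $|\sigma(x)|\le|x|$.

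The function in (C3) is odd, so it suffices to consider $z\ge0$. For ELU, $\tau(z)=z$ and $\tau(-z)$ is non-increasing, which gives (C3). SoftPlus, SiLU, and GELU satisfy $\sigma(x)-\sigma(-x)=x$, and we claim that $\tau(z)-\tau(-z)=z$. For $z\ge c$ this follows from the bounds above. For $0<z<c$, it can fail only if $s\sigma(z/s)$ and $s\sigma(-z/s)$ lie in $\frac12+\bbZ$ and have opposite signs. This is excluded for SoftPlus by positivity, for SiLU by the irrationality of $e^{z/s}$, and for GELU by assumption. \qed

\subsection{Proof of Lemma~\ref{lem:entropy}}\label{pf:entropy}
Write $Y=\clip_{[a,a+A]}(\bfw\cdot\bfX)$ and $\lambda=\log\ell\ge4$. Suppose first that $\bfw\in\{-1,0,1\}^d$ has $k$ nonzero entries. The case $k=0$ is trivial. The reflection $(S_i,U_i)\mapsto(3-S_i,\ell-1-U_i)$ preserves the distribution, so after changing $a$ we may assume that $\bfw\cdot\bfX=X_1+\dots+X_k$. Put
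\[
N=S_1+\dots+S_k,\qquad V=U_1+\dots+U_k,\qquad \theta_j=a-jT,\qquad Y_j=\clip_{[\theta_j,\theta_j+A]}(V).
\]
Since $V$ is independent of $\bfS$,
\begin{equation}\label{eq:mix}
H(Y\mid\bfS)=\sum_{j=0}^{3k}\Pr(N=j)\,H(Y_j).
\end{equation}
Every integer-valued $V$ satisfies $H(V)\le\frac12\log\big(2\pi e(\Var V+\frac1{12})\big)$ \cite{cover}. Here $\Var V=k(\ell^2-1)/12$ and $\log(\pi e/6)<0.51$, so
\begin{equation}\label{eq:HV}
2H(V)\le2\lambda+\log k+0.51 .
\end{equation}
The sequence $6^k\Pr(N=j)$ is the $k$-fold convolution of $(2,1,1,2)$. It is symmetric, and we need the following instances:
\begin{equation}\label{eq:conv}
\begin{aligned}
k=2:&\quad 4,\ 4,\ 5,\ 10,\ 5,\ 4,\ 4;\\
k=3:&\quad 8,\ 12,\ 18,\ 37,\ 33,\ 33,\ 37,\ 18,\ 12,\ 8;\\
k=5:&\quad 32,\ 80,\ 160,\ 360,\ 530,\ 721,\ 985,\ 1020,\ 1020,\ 985,\ \dots,\ 32.
\end{aligned}
\end{equation}

\medskip\noindent\textbf{Case $k\le2$.}
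As $0\le V\le k(\ell-1)$, the variable $Y_j$ is constant unless $a-k(\ell-1)<jT<a+A$. This open interval has length at most $2T$. Hence at most two consecutive values of $j$ contribute to \eqref{eq:mix}, and each has $H(Y_j)\le H(V)$. For $k=1$, their total probability is at most $\frac12$, and $H(V)=\lambda$. For $k=2$, it is at most $\frac{15}{36}$, so \eqref{eq:HV} gives
\[
H(Y\mid\bfS)\le\tfrac5{12}(\lambda+0.755)\le\tfrac12\lambda .
\]

\medskip\noindent\textbf{Case $k\ge3$.}
We bound $\sum_jH(Y_j)$ and $\mu_k\defeq\max_j\Pr(N=j)$ separately. Let $F(u)=\Pr(V\le u)$.

Since $A<2T$, the intervals $[\theta_j,\theta_j+A]$ with $j$ of a given parity are disjoint. Let $Z_j=(Y_{j+2},Y_{j+4},\dots)$, with indices at most $3k$; its intervals lie below $\theta_j$. If $V\le\theta_j$, then $Y_j$ is constant, and if $V>\theta_j$, then $Z_j$ is constant. Thus $Y_j$ and $Z_j$ are conditionally independent given the indicator of $V\le\theta_j$, and $I(Y_j;Z_j)\le h(F(\theta_j))$. By the chain rule, the sum of $H(Y_j\mid Z_j)$ over one parity class is the entropy of a function of $V$. Therefore
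\begin{equation}\label{eq:chain}
\sum_jH(Y_j)\le2H(V)+\sum_jh(F(\theta_j)).
\end{equation}

The function $h\circ F$ takes values in $[0,1]$, and its superlevel sets are intervals. An interval of length $u$ contains at most $1+u/T$ of the points $\theta_j$. Integrating over the level gives
\[
\sum_jh(F(\theta_j))\le1+\frac1T\int_{\bbR}h(F(u))\,du .
\]
Let $F^{-1}$ be the quantile function of $V$. We have $\int_0^1h'=0$ and $\int_0^1(h')^2=\pi^2/(3\ln^22)$, the latter by the variance of the logistic distribution. Summation by parts and the Cauchy--Schwarz inequality give the standard estimate
\[
\int_{\bbR}h(F(u))\,du=\sum_{v\in\bbZ}h(F(v))=-\int_0^1\big(F^{-1}(t)-\mathbb{E}V\big)h'(t)\,dt\le\frac{\pi\sqrt{\Var V}}{\sqrt3\ln2}\le\frac{\pi\ell\sqrt k}{6\ln2}.
\]
Since $\ell/T\le16/79$, the last sum in \eqref{eq:chain} is at most $1+0.16\sqrt k$. Combining this with \eqref{eq:mix} and \eqref{eq:HV}, we obtain
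\begin{equation}\label{eq:psi}
H(Y\mid\bfS)\le\mu_k\big(2(\lambda-4)+\psi(k)\big),\qquad\psi(k)\defeq9.51+\log k+0.16\sqrt k .
\end{equation}
It suffices to show that $\mu_k\le\frac14$ and $\mu_k\psi(k)\le2$, because \eqref{eq:psi} is then at most $\lambda/2$.

The sequence $\mu_k$ is non-increasing, and \eqref{eq:conv} gives $\mu_3$ and $\mu_5$. By symmetry and Cauchy--Schwarz, $6^4\mu_4$ is the sum of the squares in the row $k=2$, which is $214$. That row is $4(1,1,1,1,1,1,1)+(0,0,1,6,1,0,0)$, and the seven largest entries of the row $k=5$ sum to $5982$. Hence $6^7\mu_7\le4\cdot5982+8\cdot1020=32088$. This gives the following upper bounds.
\begin{center}
\begin{tabular}{cccc}
\toprule
$k$ & $\mu_k$ & $\psi(k)$ & $\mu_k\psi(k)$\\
\midrule
$3$ & $37/6^3<0.172$ & $11.38$ & $1.96$\\
$4$ & $214/6^4<0.166$ & $11.83$ & $1.97$\\
$5,6$ & $1020/6^5<0.132$ & $12.49$ & $1.65$\\
$7,\dots,64$ & $32088/6^7<0.115$ & $16.79$ & $1.94$\\
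\bottomrule
\end{tabular}
\end{center}
For $k>64$, condition on the nonzero numbers $|S_i-\frac32|$. The signs of $S_i-\frac32$ remain independent and uniform. By Erd\H{o}s's inequality \cite{erdos}, a sum of $k$ nonzero reals with such signs takes any given value with probability at most $2^{-k}\binom{k}{\lfloor k/2\rfloor}\le0.8/\sqrt k$. Since $\psi(k)/\sqrt k$ is decreasing, $\mu_k\psi(k)\le0.1\,\psi(64)<2$.

\medskip\noindent\textbf{Case $|w_i|\ge2$ for some $i$.}
Fix all coordinates of $\bfX$ except $X_i$. The event $a<\bfw\cdot\bfX<a+A$ confines $X_i$ to an open interval of length at most $A/2=T-(\ell-1)$. Such an interval meets at most one of the four sets $jT+\{0,\dots,\ell-1\}$, so the event has probability at most $\frac13$. We can describe $Y$ by saying whether it equals $a$, equals $a+A$, or lies strictly between, and by giving its value in the last case. As $A\le9\ell$,
\[
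H(Y\mid\bfS)\le H(Y)\le\log3+\tfrac13\log(9\ell)=\tfrac53\log3+\tfrac13\lambda .
\]
This is at most $\lambda/2$ when $\lambda\ge16$. \qed

\subsection{Proof of Theorem~\ref{thm:nec}}\label{pf:nec}
We first convert Lemma~\ref{lem:entropy} into a count of merged inputs.

\begin{lemma}\label{lem:defect}
Let $\ell,T,A$ satisfy \eqref{eq:par} and let $\mcG=\{0,\dots,3T+\ell-1\}^d$. Let $\phi$ be a tuple of $2d-1$ functions $\bfz\mapsto\clip_{[a,a+A]}(\bfw\cdot\bfz)$, each covered by Lemma~\ref{lem:entropy}. Then
$|\mcG|-|\phi(\mcG)|\ge(\ell^d-1)/(2d)$.
\end{lemma}
\begin{proof}
By subadditivity and Lemma~\ref{lem:entropy},
\[
H(\bfX\mid\bfS,\phi(\bfX))=H(\bfX\mid\bfS)-H(\phi(\bfX)\mid\bfS)\ge\tfrac12\log\ell .
\]
Hence, on one of the cubes selected by $\bfS$, the sizes $n_y$ of the nonempty fibers of $\phi$ satisfy $\sum_yn_y\log n_y\ge\frac12P\log\ell$, where $P=\ell^d$. By convexity, $n\log n\le(n-1)\frac{P\log P}{P-1}$ for $1\le n\le P$. Therefore $\sum_y(n_y-1)\ge(P-1)/(2d)$. The left side is the size of the cube minus the size of its image, and this difference cannot decrease when the cube is enlarged to $\mcG$.
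\end{proof}

Take $\ell=16$ and $\kappa=2^{p-7}$, with $T=79$ if $p=7$ and $T=80$ otherwise. Since $c\le c^2<\kappa$, in both cases
\begin{equation}\label{eq:kappa}
\kappa(3T+\ell-1)\le2M,\qquad\kappa A\ge M+c+\kappa-1 .
\end{equation}
By the first inequality, $\bfz\mapsto\kappa\bfz-(M,\dots,M)$ embeds $\mcG$ in $\bbI^d$. On this grid, a first-layer neuron equals $\tau(\kappa\,\bfw\cdot\bfz+b')$ for some $b'\in\bbZ$. Let $a=\lfloor(-c-b')/\kappa\rfloor$. Then $\kappa a+b'\le-c$, and the second inequality gives $\kappa(a+A)+b'\ge M$. Since $\tau$ is constant below $-c$ and above $M$, the neuron is a function of $\clip_{[a,a+A]}(\bfw\cdot\bfz)$. After padding the first layer with constant neurons, we see that the output of the network on $\mcG$ is a function of a tuple $\phi$ as in Lemma~\ref{lem:defect}.

For each $\bfw$, fewer than $256d+130\le400d$ values of $a$ give a non-constant function on $\mcG$. Hence the tuples $\phi$ induce at most $(400d\,3^d)^{2d-1}$ partitions of $\mcG$. By Lemma~\ref{lem:defect}, the proportion of labelings $\chi:\mcG\to\{0,1\}$ that are constant on the parts of any one of these partitions is at most $2^{-(16^d-1)/(2d)}$. Moreover,
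\[
(2d-1)\log(400d\,3^d)<\frac{16^d-1}{2d}.
\]
Indeed, for $d=2$ the left side is below $39$ and the right side is above $63$. When $d$ increases by one, the left side at most doubles and the right side grows at least tenfold. So some labeling $\chi$ is not a function of any $\phi$.

Let $f^*(\bfx)$ be the minimum of $\kappa$ and the $\|\cdot\|_\infty$ distance from $\bfx$ to the embedded grid points labeled $0$. This function is $1$-Lipschitz, maps $\bbI^d$ to $\bbI$, and equals $\kappa\chi$ on the embedded grid. Every network in question takes the same value at two points where $f^*$ equals $0$ and $\kappa$. Its error is thus at least $\kappa/2>M/256$. Dividing by $s$ returns to the original units. \qed

\subsection{Proof of Lemma~\ref{lem:encode}}\label{pf:encode}
Put $\eta=2c+1$ and $B=2\eta+1=4c+3$. We have
\begin{equation}\label{eq:room}
3B^2+\eta\le m .
\end{equation}
For $c=0$ this follows from $M\ge127$, for $c=1$ from $M\ge255$, and for $c\ge2$ from $M\ge128c^2$.

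We first use two neurons per layer for each coordinate $x$. The first layer computes $\tau(x)$ and $\tau(-x)$. With $\delta=\tau(x)-\tau(-x)$, the second layer holds
\[
y=R\big(\tau(x)+\tau(-x)-\tau(-c)-c\big),\qquad y'=R(\eta-\delta).
\]
The argument defining $y$ equals $|x|-c$ if $|x|\ge c$, and is at most $2c$ otherwise. Hence $0\le y\le m$. The third layer copies $y$ and replaces $y'$ by
\[
z=R(2\eta-y')=\clip_{[0,2\eta]}(\delta+\eta)\in\{0,\dots,B-1\},
\]
where the second equality follows from both parts of \eqref{eq:R}. The pair $(y,z)$ determines $x$. If $0<z<2\eta$, then $z$ determines $\delta$, which determines $x$ by (C3). Otherwise $|\delta|>2c$, so $|x|>c$ by (C2). In that case $z$ gives the sign of $x$, and $|x|=y+c$.

Now consider the registers $z_1,z_2$ of a pair of coordinates. Applying $(u,v)\mapsto(u+v,u)$ for $j$ layers turns the first register into $F_{j+1}z_1+F_jz_2$, where $F_j$ is the $j$th Fibonacci number. Stop at the first $j$ with $F_{j+1}\ge B$, so that $j=O(p)$, $F_j<B$, and $F_{j+1}<2B$. All values stay below $3B^2$. Consecutive Fibonacci numbers are coprime, so the first register determines $z_2$ modulo $F_{j+1}$, and hence determines both $z_1$ and $z_2$. Discard the second register and add $\eta$ to the first. By \eqref{eq:room}, the result lies in $\{2c+1,\dots,m\}$. All pairs are processed in parallel, and the other registers are copied. \qed

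\subsection{Proof of Lemma~\ref{lem:inplace}}\label{pf:inplace}
Order $\{0,\dots,m\}^n$ lexicographically, with $y_1$ most significant. For a fixed $\bfa$, one extra register $t$ can compute the indicator of $\bfy\ge\bfa$ while $\bfy$ is copied. Start with $t=1$, and for $i=n,\dots,1$ use three layers to perform
\[
t\leftarrow R\big(1-R\big(1-R(y_i-a_i+t)\big)\big).
\]
By \eqref{eq:R}, the new value is $1$ if $y_i>a_i$, is $0$ if $y_i<a_i$, and is unchanged if $y_i=a_i$.

Let $g$ be the target function. For every state $\bfa$ with $a_1>2c$, choose $\bfa'\in\{0,\dots,m\}^n$ with
\[
a_1'\le2c,\qquad a_1'+a_2'+a_3'=g(\bfa)+M .
\]
This is possible because $2c+2m=2M$. Every such $\bfa'$ precedes every state whose first entry exceeds $2c$.

We process the states $\bfa$ with $a_1>2c$ in decreasing order, and move each to $\bfa'$. When $\bfa$ is reached, all larger states have already been moved, so the indicator $t$ of $\bfy\ge\bfa$ equals the indicator of $\bfy=\bfa$. Choose a path from $\bfa$ to $\bfa'$ inside $\{0,\dots,m\}^n$ that changes one coordinate by $\pm1$ at each step. For each step, use one layer that performs $y_i\leftarrow R(y_i\pm t)$ and copies all other registers. These layers send $\bfa$ to $\bfa'$ and fix every other state that can occur at this stage. After all states are processed, the output layer returns $y_1+y_2+y_3-M$. \qed

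\subsection{Proofs of Theorems~\ref{thm:int} and~\ref{thm:gen}}\label{pf:nonbinary}
Both proofs use the fact that some first layer must be almost injective.

\begin{lemma}\label{lem:count}
If a class of $\sigma$ quantized networks of width $W$ universally represents on $\mcX\subset\bbI^d$, then the first hidden layer $\phi$ of some network in the class satisfies $|\mcX|-|\phi(\mcX)|\le3dW$.
\end{lemma}
\begin{proof}
Since $|\bfw\cdot\bfx|\le dM^2$, a first-layer bias can be clipped to $|b|\le dM^2+M$ without changing the neuron. So there are at most $q^d\cdot dq^2\le q^{3d}$ first-layer neurons, and first layers induce at most $q^{3dW}$ partitions of $\mcX$. Networks with first layer $\phi$ realize at most $q^{|\phi(\mcX)|}$ functions, and all $q^{|\mcX|}$ functions must be realized.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:int}]
The upper bound is Theorem~\ref{thm:suff}. For the lower bound, take $\kappa=2$, $\ell=2^{p-4}\ge2^{16}$, and $T=5\ell$. Then \eqref{eq:kappa} holds with $c=0$. As in Section~\ref{pf:nec}, a first layer with integer weights and at most $2d-1$ neurons is, on the embedded grid, a function of a tuple covered by Lemma~\ref{lem:defect}. Since $(\ell^d-1)/(2d)>3d(2d-1)$, Lemma~\ref{lem:count} rules out width $2d-1$.
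\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Universal representation requires $J\ge1$, and we may assume $W\le dq$. Then $3dW\le q^d/2$ because $q\ge255$. By Lemma~\ref{lem:count}, some first layer takes at least $q^d/2$ values.

A neuron changes its value only across at most $J$ parallel hyperplanes, which can be chosen to avoid $\bbI^d$. Let $r(W,d)$ be the largest number of regions formed by $W$ such families in $\bbR^d$. Adding one family gives $r(W,d)\le r(W-1,d)+J\,r(W-1,d-1)$. By induction, for $0<t\le J$,
\[
\frac{q^d}2\le r(W,d)\le\sum_{i=0}^d\binom WiJ^i\le\Big(\frac Jt\Big)^d(1+t)^W .
\]
The choice $t=eJ/q$ gives $eJW/q\ge d-\ln2$, which proves the first claim. Under Condition~\ref{cond}, we have $3\le J\le M+c\le\frac{129}{128}M$. The choice $t=3$ then gives $4^W\ge\frac12(5.95)^d$, and $\log_45.95>1.28$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:depth}}\label{pf:depth}
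\textbf{Lower bound.} With binary weights, every bias can be clipped to $|b|\le(W+1)M$. A neuron then has at most $3^W(W+1)q\le2^{3W}$ settings. Thus networks with at most $L$ layers realize at most $2^{4W^2L}$ functions. There are $q^{q^d}\ge2^{pq^d}$ targets.

\medskip\noindent\textbf{Upper bound.} We cut the table of the target $f^*$ into blocks and store each block in a weight matrix, a familiar idea in circuit synthesis and memorization \cite{lupanov,yun}. Let $K=\lfloor W/30\rfloor$ and apply Lemma~\ref{lem:encode}. Besides its registers, we keep $8p+8$ auxiliary bits and $p+1$ output bits, all initially zero. As $d\ge100p$, these occupy at most $1.61d\le0.81W$ neurons. There remains room for two vectors of $K$ registers, for $2K$ scratch registers, and for ten more.

A \emph{test} computes the indicator that specified registers $y_i$ equal specified constants $a_i$. Start with $t=1$. For up to $K$ indices at a time, compute $R(y_i-a_i)$ and $R(a_i-y_i)$, and replace $t$ by $R$ applied to $t$ minus their sum. Since $W=O(K)$, a test takes $O(1)$ layers.

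\medskip\noindent\emph{Addresses.} Regard the state of each group in Lemma~\ref{lem:encode} as a digit with at most $q^2$ values. The product of these numbers of values is $q^d$. Assign digits to a \emph{row index} as long as the product $P$ of their numbers of values stays at most $K$. If the next digit has $u>K/P$ values, split it by division with remainder into digits with $a=\lfloor K/P\rfloor$ and $\lceil u/a\rceil$ values, and assign the first of these. The row index then has between $K/2$ and $K$ values, and the total product has at most doubled. Form a \emph{column index} from the remaining digits in the same way. The digits left over form the \emph{block index}; if none are left, there is one block. There are at most $16q^d/K^2$ blocks.

The splits create at most four new digits, each a function of one group. We store them in binary in the auxiliary bits: test each state of the at most two split groups, and add the result to the appropriate bits. Then at most $2K$ further tests produce one-hot vectors $\mathbf u,\mathbf v\in\{0,1\}^K$ for the row and column indices.

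If $K\le q^{d/3}$, run these tests one after another. This takes $O(q^2+K)=O(q^d/K^2)$ layers. If $K>q^{d/3}$, the scratch registers can simultaneously hold $R(\pm(y-a))$ for every group register or auxiliary bit $y$ and every $a\in\{0,\dots,m\}$, since there are at most $4dq\le K$ such values. The tests within each of the two stages then run in parallel, in $O(1)$ layers.

\medskip\noindent\emph{Lookup.} Fix a block and one of the $p+1$ binary digits of $f^*+M$. Let $E\in\{0,1\}^{K\times K}$ list that digit over the block, with zeros at unused addresses. Compute the indicator $t$ of the block by a test, and then compute
\[
z_j=R\Big(\sum_{i=1}^KE_{ij}u_i+v_j+t-2\Big),\qquad j=1,\dots,K .
\]
The sum $\sum_jz_j$ is the required digit if the input lies in the block, and is zero otherwise. Add it to the corresponding output bit. Doing this for all blocks and digits takes $O(pq^d/K^2)$ layers.

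\medskip\noindent\emph{Output.} Let $\beta_0,\dots,\beta_p$ be the output bits, and write $f^*+M=4y+2\beta_1+\beta_0$. Then $0\le y\le M/2\le m$. Horner's rule computes four copies of $y$ in $O(p)$ layers, with each doubling done by adding two copies. The output layer adds the four copies of $y$, two copies of $\beta_1$, and $\beta_0$, and subtracts $M$. Since $W\le q^{d/2}$, the total depth is $O(pq^d/W^2)$. \qed

\subsection{Proof of Theorem~\ref{thm:cube}}\label{pf:cube}
In integer units the domain is $\{0,\dots,s-1\}^d$. For the lower bound we may assume $W<d$, so that $3dW\le s^d/2$. Lemma~\ref{lem:count} then gives $2^{(p+1)W}\ge2^{rd-1}$.

For the upper bound, we construct an injective first layer of $n=\lceil rd/(p-3)\rceil$ registers with values in $\{0,\dots,m\}$. The theorem then follows from Lemma~\ref{lem:inplace}, after adding a register with the constant value $2c+1$ and, if $n=1$, a zero register.

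Write $p-3=tr+g$ with $t\ge1$ and $0\le g<r$. Give each neuron $t$ private coordinates, and use $\lfloor ng/r\rfloor$ further shared coordinates. This accounts for $\lfloor n(p-3)/r\rfloor\ge d$ coordinates, and any surplus is set to zero. List the $r$ bit positions of each shared coordinate in turn, most significant first. Assign consecutive runs of $g$ positions to the neurons until the list is exhausted.

A run consists of the last $g_1$ positions of a coordinate $x$, followed by $g_2$ positions of a coordinate $x'$, after which $\nu$ positions of $x'$ remain. Here $g_1+g_2\le g$. If the run lies within one coordinate, set $g_1=0$ and omit $x$. If it is empty, omit $x'$ as well. With private coordinates $u_0,\dots,u_{t-1}$, the neuron uses the linear form
\[
z=2^{-\nu}x'+2^{g_2+1}x+2^{g+1}\sum_{i=0}^{t-1}s^iu_i .
\]
Its weights are powers of two between $2^{-r}$ and $2^{p-2-r}$, so they belong to $\Qps$. The first two terms sum to less than $2^{g+r}\le2^{p-3}$, and the third is less than $2^{p-2}$. Hence $0\le z\le m$, and the neuron can hold the register $M-\tau(\rd(M-z))=\lceil z-\frac12\rceil$.

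Suppose that two inputs give the same registers, and write $\Delta$ for differences between them. Then $|\Delta z|<1$ for every neuron. We go through the neurons in order and maintain the following invariant: a shared coordinate with $\nu$ positions remaining differs by less than $2^\nu$. This holds initially, when $\nu=r$.

At the current neuron, the invariant gives $|2^{-\nu}\Delta x'|<2^{g_2}$ and $|\Delta x|\le2^{g_1}-1$. So the first two terms of $z$ change by less than $2^{g+1}-1$. The third term is a multiple of $2^{g+1}$, so it cannot change, and the private coordinates agree. If $\Delta x\ne0$, then $|\Delta z|>2^{g_2}\ge1$, so $\Delta x=0$. Finally $|\Delta x'|<2^\nu$, which restores the invariant. At the end no positions remain, so the two inputs are equal. \qed

\section{Conclusion}\label{sec:concl}
We have shown that ReLU quantized networks with binary weights and at least eight bits universally represent exactly when their width is at least $2d$. Below this width they fail to approximate some Lipschitz function. From this width on, in high dimension, they need only as many weights as counting requires, up to a constant factor. The threshold is the same for several smooth activation functions and for integer weights in wider formats. For fractional weights on the full domain, we leave open where the minimum width lies between $1.28d-1/2$ and $2d$.

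\end{document}
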